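\documentclass{article}
\usepackage{fullpage,lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\conv}{conv}
\newcommand{\paCP}{\ensuremath{p\alpha\mathrm{CCP}}}
\newcommand{\Ja}{\mathcal{J}^\alpha}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof for the best lifted lower bounds of the $p$-$\alpha$-closest-center problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we revisit the iterative lifting of lower bounds for the $p$-$\alpha$-closest-center problem (\paCP). Gaar, Joosten and Sinnl lift three formulations of this problem. Their main theorem says that the single assignment formulation reaches the same best bound as the strong subset assignment formulation, and that the basic subset assignment formulation does no better. We give a short, self-contained proof that sets up no dual linear program. It rests on one observation: among the coefficient vectors of lifted inequalities, the constant vector is tight exactly for the facility subsets whose total distance is within the current bound. The set cover characterizations of the bounds and their polynomial-time computability for fixed $\alpha$ follow in a few lines. The argument also shows that using an upper bound in the lifting does not improve the best lower bound.

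\medskip
\noindent\textbf{Keywords:} $p$-center problem; lifting; lower bounds; fractional set cover
\end{abstract}

\section{Introduction}

The \emph{$p$-center problem} of \citet{hakimi1965} asks for $p$ facilities such that no customer is far from its nearest one. When facilities can fail, it is natural to charge each customer for several of them. Following a suggestion of \citet{ristic2023}, \citet{gjs2026} study the following model of this kind.

\begin{definition}[The $p$-$\alpha$-closest-center problem]
An instance of the \paCP{} consists of a set $I$ of $n\geq 1$ customers, a set $J$ of $m$ facilities, distances $d_{ij}\geq 0$ for $i\in I$ and $j\in J$, and integers $1\leq\alpha\leq p<m$. Its optimal objective function value is
\[
\nu(\paCP)=\min_{P\subseteq J,\ |P|=p}\ \ \max_{i\in I}\ \ \min_{A\subseteq P,\ |A|=\alpha}\ \sum_{j\in A}d_{ij}.
\]
\end{definition}

As in \citet{gjs2026}, we write $\Ja$ for the family of $\alpha$-element subsets of $J$, and we put $d_{iA}=\sum_{j\in A}d_{ij}$ and $D^\alpha=\{d_{iA}: i\in I, A\in\Ja\}$. The incidence vector of $A$ is $\chi^A\in\{0,1\}^J$. Vectors are compared componentwise, and $\|\cdot\|$ is the Euclidean norm.

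\subsection{Contribution and outline}

\citet{gjs2026} lift three mixed-integer formulations of the \paCP, called (F1), (F3) and (F3-V). Each lifting turns a lower bound $LB$ into a new one, denoted by $\cL_1(LB)$, $\cL_3(LB)$ and $\cL_{3V}(LB)$, respectively. The best bounds obtainable by iterating are the smallest fixed points of these maps. Their analysis culminates in their Theorem~32, which compares the smallest fixed points:
\begin{equation}\label{eq:main}
LB^\#_1=LB^\#_{3V}\geq LB^\#_3.
\end{equation}

The original proof treats the two directions of the equality separately. For the harder one, it takes the linear program (LP) that separates the lifted inequalities, passes to an equivalent LP with an extra variable, and applies strong duality. Separate arguments, which sort the subsets by distance, locate a threshold and split ties, describe the fixed points of $\cL_3$ and $\cL_{3V}$ by set cover problems.

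We instead determine the fixed points of $\cL_1$ directly, by perturbing a single lifted inequality, the one with constant coefficients. Only the constraints that are tight at the constant vector restrict a small perturbation. The distances therefore drop out, and what remains is the covering condition that visibly describes the fixed points of $\cL_{3V}$. This gives both directions of the equality, as well as the existence of the smallest fixed points. Beyond elementary algebra, our proof of~\eqref{eq:main} uses only that a continuous function attains its minimum on a compact set. In the set cover characterizations, one rescaling replaces the threshold construction.

Section~\ref{sec:form} recalls the lifted formulations. Sections~\ref{sec:F3} and~\ref{sec:F1} contain one lemma each and together prove~\eqref{eq:main}. Section~\ref{sec:cons}, which is not needed for~\eqref{eq:main}, recovers the set cover characterizations and the convergence results, and proves the statement on upper bounds. Section~\ref{sec:concl} concludes. No result of \citet{gjs2026} is assumed.

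\subsection{Literature review}

We know of no proof of~\eqref{eq:main} other than the original one. The ideas we borrow are the following.

\paragraph{The $p$-center problem}
Iterative lifting is due to \citet{gs2022}, who show that it leads to the bound of \citet{elloumi2004}. It was adapted to the $\alpha$-neighbor-$p$-center problem by \citet{gs2023}. From the former work (Theorem~9, Corollary~10 and Lemma~12) we take the idea of describing fixed points by covers, and the deduction that they form a half-line starting at one of the distances.

\paragraph{The $p$-$\alpha$-closest-center problem}
All formulations below, and the results stated in Theorems~\ref{thm:main}, \ref{thm:cover} and~\ref{thm:poly}, are due to \citet{gjs2026}. The averaging argument of Lemma~\ref{lem:F3} occurs in the proof of their Theorem~21. They also use the constant vector, in order to show $\cL_1(LB)\geq LB$ (Proposition~29) and the feasibility of an LP (Lemma~31). Our addition is that this vector also decides when $\cL_1(LB)=LB$ holds.

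\paragraph{Nearest points}
Lemma~\ref{lem:F1} is an instance of the classical principle that optimality is decided by the tight constraints. Obtaining an improving direction as a least squares residual is the familiar projection proof of Farkas' lemma, see, e.g., \citet{dax1997}. The delicate part of that proof, the existence of a nearest point, is immediate for incidence vectors, so we give the argument in full.

\section{Lifted formulations of the $p$-$\alpha$-closest-center problem}\label{sec:form}

The fractional facility openings, assignments to single facilities and assignments to subsets form the sets
\[
Y=\Big\{y\in[0,1]^J:\sum_{j\in J}y_j=p\Big\},\quad
X=\Big\{x\in\R^J_{\geq0}:\sum_{j\in J}x_j=\alpha\Big\},\quad
\Lambda=\Big\{\lambda\in\R^{\Ja}_{\geq0}:\sum_{A\in\Ja}\lambda_A=1\Big\}.
\]
For $LB\in\R$, the coefficient vectors of the lifted inequalities of customer $i$ in (F1) are the elements of
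\[
S_i(LB)=\big\{w\in\R^J: w\cdot\chi^A\leq\max\{LB,d_{iA}\}\text{ for all }A\in\Ja\big\}.
\]
The three lifted relaxations are
\begin{align}
\cL_1(LB)&=\min\Big\{z:\ x_i\leq y,\quad w\cdot x_i\leq z\ \ \forall w\in S_i(LB)\Big\},\tag{LF1}\label{LF1}\\
\cL_{3V}(LB)&=\min\Big\{z:\ \sum_{A\in\Ja}\lambda_{iA}\chi^A\leq y,\quad \sum_{A\in\Ja}\max\{LB,d_{iA}\}\lambda_{iA}\leq z\Big\},\tag{LF3-V}\label{LF3V}\\
\cL_3(LB)&=\min\Big\{z:\ \lambda_{iA}\chi^A\leq y\ \ \forall A\in\Ja,\quad \sum_{A\in\Ja}\max\{LB,d_{iA}\}\lambda_{iA}\leq z\Big\},\tag{LF3}\label{LF3}
\end{align}
where the variables are $z\in\R$, $y\in Y$ and $x_i\in X$ or $\lambda_i\in\Lambda$, and all constraints are imposed for every $i\in I$. These are the programs of \citet{gjs2026} in vector notation, with their $x_{iA}$ renamed $\lambda_{iA}$ and the implied constraint $y\geq0$ written out.

The minima are attained. Indeed, an optimal solution of the \paCP{} gives a feasible point for large $z$, the constraints are closed and imply $z\geq 0$, and $X$, $Y$ and $\Lambda$ are compact. For $k\in\{1,3,3V\}$, the best lifted lower bound is
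\[
LB^\#_k=\min\{LB\in\R:\cL_k(LB)=LB\}.
\]
Its existence is part of Theorem~\ref{thm:main}.

\section{Lifting of formulation (F3)}\label{sec:F3}

The fixed points of the two subset assignment formulations can be read off from their constraints. Let
\[
N_i(LB)=\{A\in\Ja: d_{iA}\leq LB\}
\]
be the family of subsets within distance $LB$ of customer $i$.

\begin{definition}\label{def:cover}
Let $y\in Y$, and for each $i\in I$ let $\lambda_i\in\Lambda$ be zero outside $N_i(LB)$. We call $(\lambda,y)$ a \emph{cover} of radius $LB$ if $\sum_{A}\lambda_{iA}\chi^A\leq y$ for all $i$, and a \emph{weak cover} of radius $LB$ if $\lambda_{iA}\chi^A\leq y$ for all $i$ and $A$.
\end{definition}

\begin{lemma}\label{lem:F3}
For all $LB\in\R$ we have $\cL_{3V}(LB)\geq LB$, with equality if and only if a cover of radius $LB$ exists. The same is true for $\cL_3$ and weak covers.
\end{lemma}

\begin{proof}
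The sum $\sum_A\max\{LB,d_{iA}\}\lambda_{iA}$ is an average of numbers that are at least $LB$. Hence it is at least $LB$, with equality exactly if $\lambda_i$ is zero outside $N_i(LB)$. So $z\geq LB$ holds in \eqref{LF3V} and \eqref{LF3}, and their feasible points with $z=LB$ are the covers and the weak covers, respectively.
\end{proof}

\section{Lifting of formulation (F1)}\label{sec:F1}

We now show that the lifted inequalities of (F1) behave just like the average in the last proof.

\begin{lemma}\label{lem:F1}
Let $LB\in\R$, $i\in I$ and $x\in X$. Then $\sup\{w\cdot x:w\in S_i(LB)\}\geq LB$, with equality if and only if $x\in\conv\{\chi^A:A\in N_i(LB)\}$.
\end{lemma}

\begin{proof}
Write $N=N_i(LB)$ and let $\bar w$ be the vector with all entries equal to $LB/\alpha$. Then $\bar w\cdot\chi^A=LB$ for all $A\in\Ja$. Thus $\bar w\in S_i(LB)$, and \emph{the constraints of $S_i(LB)$ that are tight at $\bar w$ are exactly those with $A\in N$}. As $\bar w\cdot x=LB$, the supremum is at least $LB$. If $x$ lies in the convex hull, averaging the constraints $w\cdot\chi^A\leq LB$ over $A\in N$ shows that it equals $LB$.

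Conversely, assume that it equals $LB$. Among the vectors $q=\sum_{A\in N}\lambda_A\chi^A$ with $\lambda\geq0$, choose one nearest to $x$ (so $q=0$ if $N$ is empty). It exists because $\lambda_A\leq\|q\|$, so only a compact set of $\lambda$ has to be considered. Let $v=x-q$. Moving $q$ to $q+t\chi^A$ with $A\in N$, or to $(1-t)q$, does not bring it closer to $x$ for $0<t<1$. Differentiating the squared distance at $t=0$ gives
\[
v\cdot\chi^A\leq0\quad\text{for all }A\in N\qquad\text{and}\qquad v\cdot q\geq0.
\]
By the first inequality, a step from $\bar w$ in direction $v$ preserves the tight constraints. The finitely many other constraints have slack, so $\bar w+\varepsilon v\in S_i(LB)$ for some $\varepsilon>0$. Therefore
\[
LB\ \geq\ (\bar w+\varepsilon v)\cdot x\ =\ LB+\varepsilon\, v\cdot(v+q)\ \geq\ LB+\varepsilon\|v\|^2 .
\]
Hence $v=0$, i.e., $x=\sum_{A\in N}\lambda_A\chi^A$. Adding up the coordinates yields $\sum_{A\in N}\lambda_A=1$.
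\end{proof}

Comparing the two lemmata gives the main theorem.

\begin{theorem}\label{thm:main}
For each $k\in\{1,3,3V\}$, the fixed points of $\cL_k$ form a half-line $[LB^\#_k,\infty)$ with $LB^\#_k\in D^\alpha$, and
\[
\nu(\paCP)\ \geq\ LB^\#_1\ =\ LB^\#_{3V}\ \geq\ LB^\#_3 .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:F1} we have $\cL_1(LB)\geq LB$, with equality if and only if there are $y\in Y$ and $x_i\in\conv\{\chi^A:A\in N_i(LB)\}$ with $x_i\leq y$ for all $i\in I$. This says that a cover of radius $LB$ exists. By Lemma~\ref{lem:F3}, the maps $\cL_1$ and $\cL_{3V}$ thus have the same fixed points. These are also fixed points of $\cL_3$, since covers are weak covers.

It remains to locate the fixed points. The radius enters Definition~\ref{def:cover} only through the families $N_i(LB)$. They are empty for $LB<\min D^\alpha$, grow with $LB$, and change only when $LB$ reaches an element of the finite set $D^\alpha$. Moreover, an optimal solution of the \paCP{} gives an integral cover of radius $\nu(\paCP)$. So each set of fixed points is a closed half-line that starts at an element of $D^\alpha$ and contains $\nu(\paCP)$.
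\end{proof}

\citet{gjs2026} report from computations that the last inequality can be strict. Three points suffice to see this.

\begin{example}
Let $I=J=\{1,2,3\}$ and $p=\alpha=2$, with $d_{ii}=0$ and $d_{ij}=1$ for $i\neq j$. Then $D^\alpha=\{1,2\}$, and $N_i(1)$ consists of the two pairs containing $i$. Weight $\frac12$ on both pairs and $y=(\frac23,\frac23,\frac23)$ give a weak cover of radius~$1$. A cover of radius~$1$ would need $y_i=1$ for all $i$, contrary to $p=2$. Thus $LB^\#_3=1$ and $LB^\#_1=LB^\#_{3V}=2$.
\end{example}

\section{Consequences for the iterative procedures}\label{sec:cons}

In this section we first recover the results that accompany~\eqref{eq:main} in \citet{gjs2026}, and then turn to upper bounds.

\subsection{Set cover characterization and convergence}

Consider the two fractional $\alpha$ set cover problems
\begin{align}
&\min\Big\{\sum_{j\in J}y_j:\ \sum_{A\in N_i(LB)}u_{iA}\geq1,\quad \sum_{A\in\Ja}u_{iA}\chi^A\leq y\quad\forall i\in I\Big\},\tag{FASC-V}\label{FASCV}\\
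&\min\Big\{\sum_{j\in J}y_j:\ \sum_{A\in N_i(LB)}u_{A}\geq1\ \ \forall i\in I,\quad u_A\chi^A\leq y\ \ \forall A\in\Ja\Big\},\tag{FASC}\label{FASC}
\end{align}
in the variables $u\geq0$ and $y\in[0,1]^J$. The next statement contains Theorems~21 and~24 of \citet{gjs2026}.

\begin{theorem}\label{thm:cover}
A number $LB$ is a fixed point of $\cL_{3V}$, or equivalently of $\cL_1$, if and only if \eqref{FASCV} has a feasible solution of value at most $p$. The same is true for $\cL_3$ and \eqref{FASC}.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:F3}. A cover gives a solution of \eqref{FASCV} of value $p$ by $u=\lambda$, and a weak cover gives one of \eqref{FASC} by $u_A=\max_i\lambda_{iA}$.

Conversely, let $(u,y)$ be a feasible solution of value at most $p$, where we read $u_{iA}=u_A$ in the case of \eqref{FASC}. As $p<m$, we can increase $y$ until $y\in Y$. Set $\lambda_{iA}=u_{iA}/\sum_{B\in N_i(LB)}u_{iB}$ for $A\in N_i(LB)$ and $\lambda_{iA}=0$ otherwise. Then $\lambda_i\in\Lambda$ and $\lambda_{iA}\leq u_{iA}$, so $(\lambda,y)$ is a cover or a weak cover, respectively.
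\end{proof}

Their Theorems~22 and~25 concern the computation of the bounds. Here we use that LPs with rational data can be solved in polynomial time \citep{khachiyan1979}.

\begin{theorem}\label{thm:poly}
Let $k\in\{1,3,3V\}$. Start with any $LB\leq LB^\#_k$, such as $\min D^\alpha$, and repeatedly replace $LB$ by $\min\{d\in D^\alpha:d\geq\cL_k(LB)\}$. Then $LB^\#_k$ is reached after at most $|D^\alpha|\leq nm^\alpha$ steps. For fixed $\alpha$ and rational distances, all three bounds can be computed in polynomial time.
\end{theorem}

\begin{proof}
The feasible regions in Section~\ref{sec:form} shrink as $LB$ grows, so $\cL_k$ is non-decreasing. For $LB<LB^\#_k$ we obtain $LB<\cL_k(LB)\leq\cL_k(LB^\#_k)=LB^\#_k\in D^\alpha$. Each step therefore moves to a larger element of $D^\alpha$ without passing $LB^\#_k$. For fixed $\alpha$, the LPs \eqref{LF3} and \eqref{LF3V} have polynomial size, and $LB^\#_1=LB^\#_{3V}$.
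\end{proof}

\subsection{Lifting with upper bounds}

Given $UB\geq\nu(\paCP)$, let $S_i(LB,UB)$ arise from $S_i(LB)$ by deleting the constraints with $d_{iA}>UB$. \citet{gjs2026} use the resulting \emph{extended lifted inequalities} in their algorithm, but analyze the best bound only for $UB=\infty$. By Lemma~\ref{lem:F1}, nothing is lost by this restriction.

\begin{corollary}
If $S_i(LB)$ is replaced by $S_i(LB,UB)$ in \eqref{LF1}, the smallest fixed point is still $LB^\#_1$.
\end{corollary}

\begin{proof}
Let $LB\leq UB$. The set $S_i(LB,UB)$ contains $S_i(LB)$ and keeps all constraints with $A\in N_i(LB)$. So the supremum in Lemma~\ref{lem:F1} does not decrease, and it remains $LB$ on the convex hull. The lemma thus holds for $S_i(LB,UB)$ too, and the fixed points in $(-\infty,UB]$ are unchanged. This interval contains $LB^\#_1$ by Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusions}\label{sec:concl}

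We have shown that lifting (F1) stalls at $LB$ exactly when, for some fractional opening of $p$ facilities, each customer can be assigned to a convex combination of subsets within distance $LB$. The comparison of the best lifted bounds, their set cover characterization and their independence of upper bounds all follow from this description.

The proof of Lemma~\ref{lem:F1} is constructive: whenever $x$ is outside the convex hull, $\bar w+\varepsilon v$ defines a lifted inequality that is violated by $x$ and $z=LB$. Whether such least squares cuts are useful in a branch-and-cut algorithm is a question for future computational work.

\end{document}
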